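# How accurately can a crowd reveal the Bayes error? The exact minimax risk of estimation from repeated labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes error can be estimated without a model and without instances, by collecting $m$ labels for each of $n$ examples. Earlier work bounds the bias of the plug-in estimator and, for two classes, determines the best possible error up to constant factors. We determine it up to a factor $1+o(1)$, for the mean squared error and for the width of a confidence interval, however $n$ and $m$ grow. The answer is governed by an *effective number of labellers* $d$, defined by an entropy equation. It equals $m$ when $n\ge4^m$ and is close to $\sqrt{m\log n}$ when $m\gg\log n$. For two classes, the minimax mean squared error is asymptotic to $\max_{0\le\beta\le1/2}\{\mu^2\beta^2/d^2+\beta(\frac12-\beta)/n\}$, where $\mu=0.2801\ldots$ is Bernstein's constant. The same $d$ gives the exact risk for every fixed number of classes, for noisy soft labels, and for positive-confidence data. In each case, averaging one score per example is optimal.

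## 1 Introduction

A test error is easier to interpret when we know the smallest error that any classifier can reach. This number, the *Bayes error*, shows how much room for progress a benchmark has left. The comparison is only as good as our estimate of the Bayes error, so we need to know how accurate that estimate can be.

Ishida et al. (2023) proposed to average $\min\{c_i,1-c_i\}$, where $c_i$ is the class posterior of the $i$th example. With exact posteriors, the error is at most $\sqrt{\log(2/\delta)/(8n)}$ with probability $1-\delta$. In datasets such as CIFAR-10H (Peterson et al., 2019), however, $c_i$ is replaced by the proportion of positive votes among $m$ labellers. For this case their Proposition 3.6 bounds the bias by
$$\frac1{2\sqrt m}+\sqrt{\frac{\log(2n\sqrt m)}{2m}}.$$
Ushio et al. (2025) improved the bound to $\sqrt{\pi/(2m)}$, and further for well-separated classes.

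Other estimators can do better than the plug-in. For two classes, Theorem 3.3 of Lin et al. (2026) shows that the minimax error has order
$$n^{-1/2}+\big(m\min\{m,\log(en)\}\big)^{-1/2}.\tag{1}$$
To our knowledge, this is the strongest result available. Lin et al. leave open the sharp constants for the risk and for the interval length.

We find both constants for the Bayes error. Our approach starts from the fact that $m$ labels give unbiased estimates of exactly the polynomials of degree at most $m$ in the posterior. With finitely many examples, only some of these degrees are usable. We show that the boundary is sharp. Slightly below an explicit degree $d$, the estimates have negligible extra variance. Slightly above $d$, distributions with matching moments can be made indistinguishable. The remaining task is to approximate the maximum function optimally at every point of the simplex at once.

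Our contributions are as follows. We first give the exact asymptotic mean squared error and confidence radius for two classes, with no restriction on the relative growth of $n$ and $m$ (Theorem 3.2). We then do the same for any fixed number of classes (Theorem 3.3). Both results allow a known upper bound on the Bayes error, and both hold for noisy soft labels (Proposition 3.6). Finally, we obtain the exact risk when only positive examples are labelled (Theorem 4.1).

## 2 Background

This section fixes the sampling model, the two notions of risk, and the constants from approximation theory that appear in the results.

**Repeated labels.** There are $K\ge2$ classes, and $\Delta\subset\mathbb R^K$ is the probability simplex. The posterior vector $p\in\Delta$ of a random instance has an unknown law $Q$. Writing $\max p$ for the largest coordinate of $p$, the Bayes error is
$$\beta(Q)=\int(1-\max p)\,dQ(p).$$
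For $K=2$ we write $p=(c,1-c)$.

We draw $p_1,\dots,p_n$ independently from $Q$ but do not observe them. Example $i$ receives $m$ independent labels from $p_i$, summarized by the count vector $S_i\sim\mathrm{Multinomial}(m,p_i)$. The law of $S_i$ is denoted by $M_Q$. A *score* is a real function $g$ of a count vector, and its estimator is $\hat\beta_g=\frac1n\sum_i g(S_i)$. The plug-in estimator uses $g(s)=1-\max(s/m)$.

**Minimax risks.** Fix $\delta\in(0,\frac12)$. For a class $\mathcal Q$ of laws, define
$$\mathrm{MSE}(\mathcal Q)=\inf_{\hat\beta}\sup_{Q\in\mathcal Q}\mathbb E(\hat\beta-\beta(Q))^2,$$
$$\mathrm{Rad}_\delta(\mathcal Q)=\inf\Big\{y:\ \text{some }\hat\beta\text{ has }\sup_{Q\in\mathcal Q}\mathbb P(|\hat\beta-\beta(Q)|>y)\le\delta\Big\}.$$
All estimators are allowed, including randomized ones. We use the classes $\mathcal Q_{\bar\beta}=\{Q:\beta(Q)\le\bar\beta\}$ with $0<\bar\beta\le1-1/K$. For example, $\bar\beta$ may be the error of an existing classifier. The choice $\bar\beta=1-1/K$ imposes no restriction.

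For $a,\sigma\ge0$, let $z_\delta(a,\sigma)$ be the $(1-\delta)$-quantile of $|a+\sigma Z|$, where $Z$ is standard normal.

All limits are taken as $\min\{n,m\}\to\infty$ **in an arbitrary manner**, with $K$, $\delta$ and $\bar\beta$ fixed. We write $x\sim y$ if $x/y\to1$.

**Best approximation.** Let $E_D(F)$ be the uniform distance on $\Delta$ from $F$ to the polynomials of degree at most $D$. Bernstein (1914) proved that
$$\mu=\lim_{D\to\infty}D\inf_{\deg P\le D}\ \max_{|x|\le1}\big||x|-P(x)\big|$$
exists and is positive. Its value is $0.280169\ldots$ (Varga & Carpenter, 1985).

Call a function on $\mathbb R^j$ *band-limited* if it is a tempered distribution whose Fourier transform is supported in the closed Euclidean unit ball. Put
$$A_j=\inf\Big\{\sup_{x\in\mathbb R^j}|G(x)-\max x|:\ G\text{ real and band-limited}\Big\}.$$
Convolving $\max$ with a band-limited Schwartz function of integral one shows that $A_j<\infty$. We have $A_1=0$ and $A_2=\mu/\sqrt2$ (see App. C.2).

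## 3 Estimation with ordinary data

In this section the examples come from the marginal distribution of the instances.

**The effective number of labellers.** For $0\le\rho\le1$, let
$$I(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\sup_{t\ge0}\{\rho t-\log\cosh t\}.\tag{2}$$
This is the relative entropy of a coin of bias $(1+\rho)/2$ with respect to a fair coin.

**Definition 3.1.** The effective number of labellers $d=d(n,m)$ is the largest real $d\in[0,m]$ such that $2m\,I(d/m)\le\log n$.

Thus $d=m$ exactly when $n\ge4^m$. Since $\rho^2/2\le I(\rho)\le\rho^2\log2$,
$$\min\big\{m,\sqrt{m\log_4n}\big\}\le d\le\sqrt{m\log n}.\tag{3}$$
If $m/\log n\to\infty$, then $d\sim\sqrt{m\log n}$.

**Two classes.** Our main result is fully explicit in the binary case.

**Theorem 3.2.** *Let $K=2$. Then*
$$\mathrm{MSE}(\mathcal Q_{\bar\beta})\sim\max_{0\le\beta\le\bar\beta}\Big\{\frac{\mu^2\beta^2}{d^2}+\frac{\beta(\frac12-\beta)}n\Big\},$$
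$$\mathrm{Rad}_\delta(\mathcal Q_{\bar\beta})\sim\max_{0\le\beta\le\bar\beta}z_\delta\Big(\frac{\mu\beta}d,\sqrt{\frac{\beta(\frac12-\beta)}n}\Big).$$
*Both are attained by one estimator $\hat\beta_g$, whose score depends on neither $\delta$ nor $\bar\beta$.*

We prove this in App. C.5. The term $\beta(\frac12-\beta)/n$ is the worst-case variance of the estimator that sees exact soft labels. The price of having only $m$ votes is therefore a relative bias of $\mu/d$.

With no restriction on $Q$, put $\lambda=\mu^2n/d^2$. Maximizing over $\beta$ gives
$$\mathrm{MSE}(\mathcal Q_{1/2})\sim\begin{cases}\dfrac{\mu^2}{4d^2}&\text{if }\lambda\ge\frac12,\\[2mm]\dfrac1{16\,n\,(1-\lambda)}&\text{if }\lambda\le\frac12.\end{cases}\tag{4}$$
This exposes two transitions whose locations cannot be read from Eq. (1). Beyond $n=4^m$, more examples no longer improve the leading term. At $\lambda=\frac12$, where $m\sim2\mu^2n/\log n$, the maximizing $\beta$ moves away from $\frac12$.

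**More classes.** For $p\in\Delta$, let $j(p)$ be the number of coordinates equal to $\max p$. Define
$$b(p)=A_{j(p)}\sqrt{\max p},\qquad B(Q)=\int b\,dQ,\qquad V(Q)=\mathrm{Var}_Q(\max p).$$
The function $b$ vanishes wherever the most likely class is unique. Set
$$\Psi(Q)=\frac{B(Q)^2}{d^2}+\frac{V(Q)}n,\qquad\Psi_\delta(Q)=z_\delta\Big(\frac{B(Q)}d,\sqrt{\frac{V(Q)}n}\Big).\tag{5}$$

**Theorem 3.3.** *For every fixed $K\ge2$,*
$$\mathrm{MSE}(\mathcal Q_{\bar\beta})\sim\sup_{Q\in\mathcal Q_{\bar\beta}}\Psi(Q),\qquad\mathrm{Rad}_\delta(\mathcal Q_{\bar\beta})\sim\sup_{Q\in\mathcal Q_{\bar\beta}}\Psi_\delta(Q).$$
*Both are attained by one estimator $\hat\beta_g$, whose score depends on neither $\delta$ nor $\bar\beta$.*

App. C.5 contains the proof. Note that $d$ does not depend on $K$. If $d^2=o(n)$ and $Q$ is unrestricted, the minimax root mean squared error is asymptotic to $d^{-1}\max_{j\le K}A_j/\sqrt j$.

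**The estimator.** For use in Sec. 4, we state the two halves of the argument for a slightly more general target. Fix $\psi\in C^1(\mathbb R^K)$ and let
$$f(p)=\psi(p)-\max p,\qquad\theta(Q)=\int f\,dQ,\qquad V(Q)=\mathrm{Var}_Q(f).$$
The Bayes error is the case $\psi=1$. We keep the definitions in Eq. (5), write $\hat\theta_g$ for the average of a score, and put $\omega=(d^{-2}+n^{-1})^{1/2}$.

A polynomial $P(p)=\sum_\alpha a_\alpha p^\alpha$ of degree at most $m$ has the unbiased score
$$g_P(s)=\sum_\alpha a_\alpha\frac{\prod_k(s_k)_{\alpha_k}}{(m)_{|\alpha|}},\qquad(x)_l=x(x-1)\cdots(x-l+1).\tag{6}$$
We apply this to an approximation of $f$ whose degree is just below $d$.

**Proposition 3.4.** *For each $(n,m)$ there is a score $g$ with the following property. To every law $Q$ there corresponds a law $Q'$ such that, uniformly in $Q$, we have $\theta(Q')=\theta(Q)+o(1)$,*
$$\mathbb E_Q(\hat\theta_g-\theta(Q))^2\le\Psi(Q')+o(\omega^2),$$
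*and the $(1-\delta)$-quantile of $|\hat\theta_g-\theta(Q)|$ is at most $\Psi_\delta(Q')+o(\omega)$.*

The proof is given in App. C.3. For squared error, the degree need not be chosen by hand. The map $g\mapsto\sup_{Q\in\mathcal Q_{\bar\beta}}\mathbb E_Q(\hat\beta_g-\beta(Q))^2$ is a convex function of finitely many variables, and minimizing it does at least as well as our construction.

**The lower bound.** The matching bound is local. We say that a class $\mathcal Q$ *surrounds* $Q$ if it eventually contains every sequence $Q_i$ such that

- $Q_i\to Q$ weakly, and
- $\int p_k^{-1}dQ_i\to\int p_k^{-1}dQ$ for each $k$ for which the right-hand side is finite.

Every weak neighbourhood of $Q$ surrounds $Q$. The second condition is needed only in Sec. 4.

**Proposition 3.5.** *Let $Q$ be a fixed law with finite support, and let $\mathcal Q$ surround it. For estimating $\theta$,*
$$\mathrm{MSE}(\mathcal Q)\ge\Psi(Q)-o(\omega^2),\qquad\mathrm{Rad}_\delta(\mathcal Q)\ge\Psi_\delta(Q)-o(\omega).$$

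See App. C.4 for the proof. The two propositions meet at the same degree for the following reason. At a complex point $z$ with $\sum_kz_k=1$ and $\|z\|_1=\cosh t$, a bounded polynomial of degree $D$ can grow like $e^{Dt}$. The mean of a bounded score grows at most like $\cosh^mt$. By Eq. (2), the largest ratio of the two is $e^{mI(D/m)}$, and an average of $n$ terms can absorb a factor of almost $\sqrt n$.

**Noisy soft labels.** Suppose that the labellers report probability vectors instead of classes. Given $p_i$, the $m$ reports are independent, lie in $\Delta$, and have mean $p_i$. Their distributions are otherwise unknown, and no sign labels are available.

**Proposition 3.6.** *For every $n$ and $m$, the two minimax risks in this model, with the worst case also taken over the noise, equal those for hard labels. Hence the formulas of Theorems 3.2 and 3.3 apply unchanged.*

The short argument is in App. C.6.

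## 4 Estimation with positive-confidence data

We now take $K=2$ and draw instances only from the positive class, whose prior $\pi_+\in(0,1)$ is known and fixed. Let $Q$ be the law of the posterior $c$ for these instances. Theorem 4.1 of Ishida et al. (2023) states that
$$\beta=\pi_+\int\min\Big\{1,\frac{1-c}c\Big\}\,dQ(c).\tag{7}$$
Their estimator needs exact values of $c$. We observe only $m$ independent $\mathrm{Bernoulli}(c)$ votes per instance.

Fix $0<\bar\beta\le\min\{\pi_+,1-\pi_+\}$. Let $\mathcal Q^+_{\bar\beta}$ be the class of laws $Q$ arising from problems with prior $\pi_+$ and Bayes error at most $\bar\beta$. The largest value of $\bar\beta$ again imposes no restriction.

**Theorem 4.1.** *For estimating the Bayes error in Eq. (7),*
$$\mathrm{MSE}(\mathcal Q^+_{\bar\beta})\sim\max_{0\le\beta\le\bar\beta}\Big\{\frac{\mu^2\beta^2}{d^2}+\frac{\beta(\pi_+-\beta)}n\Big\},$$
$$\mathrm{Rad}_\delta(\mathcal Q^+_{\bar\beta})\sim\max_{0\le\beta\le\bar\beta}z_\delta\Big(\frac{\mu\beta}d,\sqrt{\frac{\beta(\pi_+-\beta)}n}\Big).$$
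*Both are attained by the average of one score.*

We prove this in App. C.7. When $\pi_+=\frac12$, the formulas coincide with those of Theorem 3.2, including the constants.

## 5 Illustration

Consider a binary task of the size of CIFAR-10H, with $n=10^4$ and $m=50$. Definition 3.1 gives $d\approx21.1$.

| Quantity | Value |
|---|---|
| Bias bound of Ishida et al. (2023) | $0.415$ |
| Worst-case bias bound $\sqrt{\pi/(2m)}$ of Ushio et al. (2025) | $0.177$ |
| Bias of the plug-in estimator when $c=\frac12$ | $0.056$ |
| Leading term $\mu/(2d)$ of the minimax root mean squared error | $0.0066$ |

If $\beta\le0.05$ is known, the leading term falls to $0.0016$, compared with $0.0015$ for exact soft labels. Our values are evaluations of asymptotic formulas. They are not finite-sample guarantees, and we report no experiments.

## 6 Conclusions

We determined the exact asymptotic cost of replacing soft labels by repeated votes in Bayes error estimation. One effective number of labellers governs squared error and confidence intervals, for any fixed number of classes and for positive-confidence data. Some questions remain open. We have no rate for the $o(1)$ terms, and for $j\ge3$ we know $A_j$ only through its variational definition. We also do not treat a growing number of classes or adaptive allocation of labellers.

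## A Summary of the results

The table specializes Eq. (4) to the possible growth regimes of $m$.

| Regime | $d$ | Minimax root mean squared error |
|---|---|---|
| $m\le\log_4n$ | $m$ | $\mu/(2m)$ |
| $m/\log n\to\alpha>1/\log4$ | $\sim\rho m$, where $I(\rho)=1/(2\alpha)$ | $\mu/(2\rho m)$ |
| $m\gg\log n$ and $\lambda\ge\frac12$ | $\sim\sqrt{m\log n}$ | $\mu/(2\sqrt{m\log n})$ |
| $\lambda\le\frac12$ | $\sim\sqrt{m\log n}$ | $1/(4\sqrt{n(1-\lambda)})$ |

## B Related work

**Instance-free Bayes error estimation** was introduced by Ishida et al. (2023) and extended to several classes by Jeong et al. (2023). Ushio et al. (2025) refined the bias analysis and considered a known upper bound on the Bayes error, which suggested our classes $\mathcal Q_{\bar\beta}$. These papers analyse particular estimators.

**Binomial mixtures** were studied in Wasserstein distance by Tian et al. (2017) and Vinayak et al. (2019), who found the rates $1/m$ and $1/\sqrt{m\log n}$. Vinayak et al. bound the score of the Chebyshev polynomial of degree $D$ by $(m+1)e^{D^2/m}$, using a generating function on the unit circle. Lemma C.2 follows that idea, but has a sharper exponent, no factor $m+1$, and arbitrary $K$.

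Lin et al. (2026) is the closest work. It proves Eq. (1) for all $n$ and $m$, and also covers threshold functionals and margin conditions, which we do not. Our results answer its question on sharp constants for the Bayes error only.

**Nonsmooth functionals** have been estimated through approximation and bounded below through moment matching since Lepski et al. (1999). Cai & Low (2011) found Bernstein's constant in the exact risk for the average absolute value of bounded normal means. The duality in Step 2 of Lemma C.5 follows Donoho & Liu (1991) and Polyanskiy & Wu (2019). The quantile $z_\delta$ appears in the fixed-length intervals of Donoho (1994).

**Approximation theory** supplies two further ideas. The passage from polynomials to band-limited functions goes back to Bernstein; see Ganzburg (2000). The growth bound at the start of Lemma C.2 is the known extremal function of the simplex (Lundin, 1985; Baran, 1992). We prove the versions that we need.

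## C Proofs

### C.1 Conventions and cited results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Products and squares of vectors are coordinatewise. Constants may depend on $K$ and $f$. For a score $g$, let
$$\mathcal Bg(z)=\sum_sg(s)\binom msz^s\qquad(z\in\mathbb C^K),$$
so that $\mathcal Bg(p)=\mathbb E_pg(S)$ for $p\in\Delta$.

We use the following diagonal argument twice. Suppose that for each fixed $\epsilon>0$ a construction has errors at most $C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Then letting $\epsilon\to0$ slowly enough as $\min\{n,m\}\to\infty$ gives errors $o(1)$.

The function $z_\delta$ is positively homogeneous. It is continuous because the quantile is unique. Since $\delta<\frac12$, we have $z_\delta(a,\sigma)\ge a$. For $y\ge a$, the probability $\mathbb P(|a+\sigma Z|>y)$ is nondecreasing in $a$ and in $\sigma$, so $z_\delta$ is nondecreasing in both arguments. It follows that $\Psi/\omega^2$ and $\Psi_\delta/\omega$ are uniformly continuous in $(B,V)$ on bounded sets, uniformly in $(n,m)$.

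We rely on four classical results.

**(F1) Favard's inequality** (DeVore & Lorentz, 1993, Ch. 7). A real $2\pi$-periodic function $h\in C^r$, $r\ge0$, is within $\frac\pi2(N+1)^{-r}\|h^{(r)}\|$ of a trigonometric polynomial of degree at most $N$.

**(F2) Smooth cutoffs on the sphere** (Dai & Xu, 2013, Theorem 2.6.3). Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\mathrm{proj}_l$ be the projection onto spherical harmonics of degree $l$. The operators $\sum_l\chi(l/N)\,\mathrm{proj}_l$ are bounded on $C(\mathbb S^{K-1})$, uniformly in $N$. On the circle this follows from Poisson summation.

**(F3) Band-limited functions** (Hörmander, 1983, Theorem 7.3.1). A tempered distribution is band-limited if and only if it extends to an entire function with $|G(z)|\le C(1+|z|)^Ne^{|\mathrm{Im}\,z|}$ for some $C$ and $N$. If such a $G$ is bounded on the real space, Bernstein's inequality gives $\|\partial_eG\|\le\|G\|$ for every unit vector $e$.

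**(F4) Local asymptotic minimax theorem** (van der Vaart, 1998, Theorem 8.11). Let $w+\vartheta\dot w$ be laws on a finite set, with $w>0$ and Fisher information $V=\sum_a\dot w_a^2/w_a>0$ at $\vartheta=0$. Let $U_n$ be statistics of $n$ independent draws, and let $\ell_0\ge0$ be even and nondecreasing on $[0,\infty)$. For every real $\kappa$,
$$\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \mathbb E_{\vartheta=h/\sqrt n}\,\ell_0(U_n-\kappa h)\ge\mathbb E\,\ell_0(\kappa Z/\sqrt V).$$
Randomized statistics are covered by attaching an independent uniform variable to each draw.

### C.2 Polynomials on the simplex

For orthonormal $u,v\in\mathbb R^K$, we call
$$\gamma(\phi)=\big(u\cos\tfrac\phi2+v\sin\tfrac\phi2\big)^2$$
an *ellipse*. It lies in $\Delta$ for real $\phi$, and its coordinates are trigonometric polynomials of degree at most one. We have
$$\|\gamma(\phi+it)\|_1=\cosh t,\qquad|\gamma'(\phi)|^2\le\max\gamma(\phi)\le1.\tag{8}$$
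The identity follows from $|\cos w|^2+|\sin w|^2=\cosh(2\,\mathrm{Im}\,w)$. For the inequality, note that $\gamma=x^2$ and $\gamma'=xy$, where $x=u\cos\frac\phi2+v\sin\frac\phi2$ and $y=2x'$ are unit vectors.

**Lemma C.1.** *For $0<\epsilon\le1$ there is $C_\epsilon$ such that, for every real $x\ge1$, every integer $r\ge0$ and every real $F$ of class $C^r$ near $\Delta$,*
$$E_{(1+\epsilon)x}(F)\le C_\epsilon\,x^{-r}\sup_\gamma\|(F\circ\gamma)^{(r)}\|.$$
*The constant does not depend on $r$.*

*Proof.* Denote the supremum by $T$. Let $\Phi(u)=F(u^2)$ on the unit sphere, and let $N=\lfloor2x\rfloor$. Take the operator $L$ of (F2) with a cutoff that vanishes on $[1+\epsilon,\infty)$. It commutes with orthogonal maps, reproduces polynomials of degree at most $N$, and produces polynomials of degree at most $(1+\epsilon)N$.

Fix $u$, and let $\Phi_u$ be the average of $\Phi$ over the orthogonal maps that fix $u$. Then $\Phi_u(u)=\Phi(u)$ and $L\Phi_u(u)=L\Phi(u)$. At angle $\phi$ from $u$, the value of $\Phi_u$ is the average $h(\phi)$ of $\Phi(u\cos\phi+v\sin\phi)$ over unit vectors $v\perp u$. The function $h$ is even, and $\|h^{(r)}\|\le2^rT$.

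By (F1), $h$ is within $\frac\pi2x^{-r}T$ of a trigonometric polynomial of degree at most $N$. We may take it even, and then it is a polynomial in $\cos\phi$. So $\Phi_u$ is within the same distance of a polynomial of degree at most $N$, which $L$ reproduces. Hence
$$|L\Phi(u)-\Phi(u)|\le(\|L\|+1)\tfrac\pi2x^{-r}T.$$
Finally, $L\Phi$ is invariant under sign changes of the coordinates. It is therefore a polynomial in $u^2$ of degree at most $(1+\epsilon)N/2\le(1+\epsilon)x$. ∎

Approximate $\psi$ in the $C^1$ norm by a fixed polynomial, and apply the lemma with $r=1$ to the difference. This gives
$$E_D(\psi)=o(1/D).\tag{9}$$

**Lemma C.2.** *Let $0<\epsilon<1$ and $0\le\rho\le1$. If $\deg P\le(1-\epsilon)\rho m$, then*
$$\|g_P\|\le C_\epsilon\,e^{(1-\epsilon)mI(\rho)}\,\|P\|,$$
*where $\|P\|$ is the supremum on $\Delta$.*

*Proof.* Assume $\|P\|=1$, and let $D=\deg P$. Take $z\in\mathbb C^K$ with $\sum_kz_k=1$, and write $\|z\|_1=\cosh t$ with $t\ge0$. Choose real vectors $x,y$ with $z=(x+iy)^2$. Then
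$$x\perp y,\qquad|x|^2-|y|^2=1,\qquad|x|^2+|y|^2=\cosh t.$$
So $|x|=\cosh\frac t2$ and $|y|=\sinh\frac t2$, which means that $z=\gamma(it)$ for some ellipse. Now $P\circ\gamma$ is a trigonometric polynomial of degree at most $D$, bounded by one on the real line. The maximum principle and Eq. (2) give
$$|P(z)|\le e^{Dt}\le\big(e^{I(\rho)}\|z\|_1\big)^{(1-\epsilon)m}.$$
By homogeneity, $\mathcal Bg_P(z)=(\sum_kz_k)^mP(z/\sum_kz_k)$ whenever $\sum_kz_k\ne0$. By continuity, every $z$ with $\|z\|_1=1$ therefore satisfies
$$|\mathcal Bg_P(z)|\le e^{(1-\epsilon)mI(\rho)}\Big|\sum_kz_k\Big|^{\epsilon m}.\tag{10}$$

Fix a count vector $s$ and put $q=s/m$. Relabel the classes so that $q_K\ge1/K$. Take $z_k=q_ke^{i\phi_k}$, with $\phi_K=0$ and $\phi_k\in[-\pi,\pi]$ for $k<K$. Then $g_P(s)\binom msq^s$ is the Fourier coefficient of $\mathcal Bg_P(z)$ with index $(s_1,\dots,s_{K-1})$. Moreover,
$$\Big|\sum_kz_k\Big|^2\le1-2q_K\sum_{k<K}q_k(1-\cos\phi_k)\le\exp\Big(-\frac4{\pi^2K}\sum_{k<K}q_k\phi_k^2\Big).$$
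Integrating Eq. (10) over the angles yields
$$|g_P(s)|\binom msq^s\le C_\epsilon\,e^{(1-\epsilon)mI(\rho)}\prod_{k<K}(1+s_k)^{-1/2}.$$
Stirling's bounds $\sqrt{1+l}\le l!\,e^l/l^l\le e\sqrt{1+l}$ hold for all integers $l\ge0$, with $0^0=1$. They give $\binom msq^s\ge e^{-K}\prod_{k<K}(1+s_k)^{-1/2}$. Dividing proves the lemma. ∎

The next two lemmas identify $b(p)/D$ as the local error of approximating the maximum. We write $J(q)$ for the set of indices of the largest coordinates of $q$.

**Lemma C.3.** *For every $\epsilon>0$ there is a Borel map $\tau:\Delta\to\Delta$ with $|\tau(p)-p|\le\epsilon$ and the following property. For all large $D$, some polynomial $P$ of degree at most $D$ satisfies*
$$D\,|P(p)-\max p|\le b(\tau(p))+\epsilon\qquad(p\in\Delta).$$

*Proof.* Fix $\eta\in(0,1)$. For each $j\le K$, choose a band-limited $G_j$ with $\|G_j-\max\|\le A_j+\eta$. Let $\zeta$ be a Schwartz function whose Fourier transform equals one near the unit ball. Then $G_j=G_j*\zeta$, so
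$$\partial_eG_j=(G_j-\max)*\partial_e\zeta+(\partial_e\max)*\zeta$$
is bounded uniformly over unit vectors $e$. By (F3), a single constant $C_0$ bounds all derivatives of all $G_j$ of every order $r\ge1$ along unit vectors.

Each $q\in\Delta$ has an open neighbourhood on which
$$|p-q|\le\epsilon,\qquad\max p=\max_{k\in J(q)}p_k,\qquad\max p\le(1+\eta)^2\max q.$$
Take a finite subcover with centres $q_a$, and a subordinate smooth partition of unity $\chi_a$ on $\Delta$. Let $\tau(p)$ be the first centre that maximizes $b(q_a)$ among those with $\chi_a(p)>0$.

Put $y=D/(1+\eta)^3$ and $y_a=y/\sqrt{\max q_a}$, and define
$$F(p)=\sum_a\chi_a(p)\,y_a^{-1}\,G_{j(q_a)}\big(y_a\,p_{J(q_a)}\big).$$
Since the maximum is positively homogeneous,
$$|F(p)-\max p|\le\frac{b(\tau(p))+\eta}y.\tag{11}$$

Fix $r\ge2$ and differentiate $F\circ\gamma$ a total of $r$ times. Consider first the term in which $G_{j(q_a)}$ is differentiated $r$ times. By Eq. (8) and the choice of neighbourhoods, it is bounded by
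$$\chi_a(\gamma)\,C_0\,y_a^{r-1}|\gamma'|^r\le\chi_a(\gamma)\,C_0\big((1+\eta)y\big)^{r-1}.$$
All other terms are $O(y^{r-2})$, uniformly in $\gamma$ and $\phi$, with a constant that may depend on $r$ and on the partition. Lemma C.1 with $x=(1+\eta)^2y$ now gives
$$E_D(F)\le C_\eta C_0(1+\eta)^{-r}y^{-1}+O(y^{-2}).$$
Neither $C_\eta$ nor $C_0$ depends on $r$. We may therefore fix $r$ so that $E_D(F)\le2\eta/y$ for all large $D$. Together with Eq. (11), this yields a polynomial with
$$D|P(p)-\max p|\le(1+\eta)^3\big(b(\tau(p))+3\eta\big).$$
Since $b$ is bounded, a sufficiently small $\eta$ gives the claim. ∎

**Lemma C.4.** *Let $q\in\Delta$, $\Lambda\ge0$ and $W(p)=1+\Lambda|p-q|$. Then*
$$\liminf_{D\to\infty}D\inf_{\deg P\le D}\big\|(P-\max)/W\big\|\ge b(q).$$

*Proof.* We may assume $j=j(q)\ge2$. Suppose that $|P_D-\max|\le aW/D$ on $\Delta$ along a sequence of degrees $D$, with $\deg P_D\le D$. We show that $a\ge b(q)$.

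Let $t=\max q$ and $u=\sqrt q$. Let $\mathcal V$ be the space of vectors that are supported on $J=J(q)$ and have coordinate sum zero. Since $u$ is constant on $J$, we have $\mathcal V\perp u$. For $v\in\mathcal V$, define
$$X(v)=u\cos|v|+v\frac{\sin|v|}{|v|},\qquad p_D(v)=X\Big(\frac v{2D}\Big)^2\in\Delta,\qquad G_D(v)=\frac D{\sqrt t}\big(P_D(p_D(v))-t\big).$$
We have $|p_D(v)-q|\le|v|/D$, so $|G_D(v)|\le C(1+|v|)$ with $C$ independent of $D$. On compact sets, $p_D(v)=q+\sqrt t\,v/D+O(D^{-2})$. Hence, uniformly on compact sets,
$$\Big|G_D(v)-\max_{k\in J}v_k\Big|\le\frac a{\sqrt t}+o(1).$$

The map $X$ extends to an entire function. Since $|\mathrm{Im}\sqrt{z\cdot z}|\le|\mathrm{Im}\,z|$, it satisfies $|X(z)|\le C(1+|z|)e^{|\mathrm{Im}\,z|}$. The function $G_D$ is a polynomial of degree at most $2D$ in $X(v/(2D))$, so it is band-limited on $\mathcal V$ by (F3).

Pass to a subsequence along which $G_D/(1+|v|)$ converges weak-$*$ in $L^\infty(\mathcal V)$. Then $G_D$ converges as a tempered distribution. Its limit $G$ is band-limited and lies within $a/\sqrt t$ of $\max_{k\in J}v_k$ everywhere.

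For $x\in\mathbb R^J$ with coordinate mean $\bar x$, the function $\bar x+G(x-\bar x\mathbf 1)$ is band-limited and lies within $a/\sqrt t$ of $\max x$. Thus $A_j\le a/\sqrt t$, as required. ∎

Lemmas C.3 and C.4 imply that $D\,E_D(\max)\to\sup_pb(p)$. For $K=2$ we have $\max p=(1+|2c-1|)/2$, so this reads $\mu/2=A_2/\sqrt2$. This proves the value of $A_2$ stated in Sec. 2.

### C.3 Proof of Proposition 3.4

**The bias.** Fix $0<\epsilon<\frac12$ and let $D=\lfloor(1-\epsilon)d\rfloor$. Lemma C.3 and Eq. (9) give a polynomial $P$ of degree at most $D$ with
$$|P(p)-f(p)|\le\frac{b(\tau(p))+C\epsilon+o(1)}d,$$
where $C$ does not depend on $\epsilon$. Set $g=g_P$, so that $\mathcal Bg=P$ on $\Delta$.

**The size of the score.** We claim that
$$\max_s|g(s)-f(s/m)|=o(1)+o(\sqrt n/d)=o(\omega\sqrt n).\tag{12}$$
By Lemma C.3 and Eq. (9), there is $P_1$ of degree at most $\sqrt m$ with $\|P_1-f\|\le C/\sqrt m$. Fix $\eta>0$ and a polynomial $P_2$, independent of $(n,m)$, with $\|P_2-f\|\le\eta$. We decompose
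$$g=g_{P-P_1}+g_{P_1-P_2}+g_{P_2}.$$

By Eq. (3), $d/\sqrt m\to\infty$. So eventually $P-P_1$ has degree at most $D$ and norm $O(1/\sqrt m)$. Lemma C.2 with $\rho=d/m$, followed by Eq. (3), gives
$$\|g_{P-P_1}\|\le\frac{C_\epsilon n^{(1-\epsilon)/2}}{\sqrt m}\le\frac{C_\epsilon n^{(1-\epsilon)/2}\sqrt{\log n}}d=o(\sqrt n/d).$$

Next, apply Lemma C.2 with $\frac12$ in place of $\epsilon$ and with $\rho=2/\sqrt m$. Since $mI(\rho)\le4\log2$, we get $\|g_{P_1-P_2}\|\le C(\eta+m^{-1/2})$, with $C$ independent of $\eta$.

Finally, Eq. (6) gives $g_{P_2}(s)=P_2(s/m)+O(1/m)$ uniformly in $s$. As $\eta$ is arbitrary, Eq. (12) follows.

**The error distribution.** By the diagonal argument, we may assume that Eq. (12) holds together with
$$\sup_p|\tau(p)-p|=o(1),\qquad|\mathcal Bg(p)-f(p)|\le\frac{b(\tau(p))+o(1)}d.$$
Let $Q'$ be the image of $Q$ under $\tau$. Uniformly in $Q$, we have $\theta(Q')=\theta(Q)+o(1)$ and $V(Q')=V(Q)+o(1)$. The bias $a_Q$ of $\hat\theta_g$ satisfies $|a_Q|\le(B(Q')+o(1))/d$.

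Put $\xi_i=g(S_i)-f(p_i)$. The function $f$ is Lipschitz on $\Delta$ and $\mathbb E|S_i/m-p_i|^2\le1/m$, so Eq. (12) gives $\mathbb E\xi_i^2=o(n\omega^2)$. In the identity
$$\hat\theta_g-\theta(Q)=a_Q+\frac1n\sum_i\big(f(p_i)-\theta(Q)\big)+\frac1n\sum_i(\xi_i-\mathbb E\xi_i),$$
the last term therefore has $L^2$ norm $o(\omega)$, uniformly in $Q$. The middle term is centred and has variance $V(Q)/n$. This proves the bound on the mean squared error.

For the quantile, take any sequence of triples $(n,m,Q)$. Pass to a subsequence along which
$$\frac1{d\omega}\to\kappa_1,\quad\frac1{\omega\sqrt n}\to\kappa_2,\quad\frac{a_Q}\omega\to a,\quad B(Q')\to B,\quad V(Q)\to V.$$
Then $|a|\le\kappa_1B$. Since $f$ is bounded, Lindeberg's theorem (or Chebyshev's inequality if $V=0$) shows that $(\hat\theta_g-\theta(Q))/\omega$ converges in law to $a+\kappa_2\sqrt VZ$. The $(1-\delta)$-quantile of its absolute value converges to
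$$z_\delta(|a|,\kappa_2\sqrt V)\le z_\delta(\kappa_1B,\kappa_2\sqrt V)=\lim\Psi_\delta(Q')/\omega.$$
The sequence was arbitrary, so the bound is uniform. ∎

### C.4 Proof of Proposition 3.5

We first construct, near any point, two laws that the data cannot distinguish.

**Lemma C.5.** *Fix $q\in\Delta$. There are laws $\nu^+,\nu^-$ on $\Delta$, depending on $(n,m)$, such that*

1. *$\int|p-q|\,d\nu^\pm\to0$, and $\int p_k^{-1}d\nu^\pm\to q_k^{-1}$ whenever $q_k>0$;*
2. *$\int f\,d(\nu^+-\nu^-)=2(b(q)+o(1))/d$;*
3. *$\chi^2(M_{\nu^-}\|M_{\nu^+})=o(1/n)$.*

*Proof.* Fix $0<\epsilon<1$ and let $D=\lceil(1+\epsilon)^3d\rceil$.

*Step 1: matching moments.* Apply Lemma C.4 with $\Lambda=1/\epsilon$. The dual norm of $\|\cdot/W\|$ is $\nu\mapsto\int W\,d|\nu|$. For large $D$, the Hahn–Banach and Riesz theorems therefore give a signed measure $\nu$ that annihilates all polynomials of degree at most $D$ and, after multiplication by a scalar, satisfies
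$$\int W\,d|\nu|\le1,\qquad\int\max p\ d\nu=-\frac{(1-\epsilon)b(q)}D.$$
If $b(q)=0$, take $\nu=0$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\nu$, which have equal mass. Then
$$\nu_0^\pm=2\nu_\pm+\big(1-|\nu|(\Delta)\big)\delta_q$$
are probability measures, with $\nu_0^+-\nu_0^-=2\nu$ and $\int|p-q|\,d\nu_0^\pm\le2\epsilon$.

*Step 2: a background law.* Let $v(s)=\int\binom msp^s\,d\nu(p)$. We claim that some law $\nu_*$ on $\Delta$ satisfies
$$\sum_s\frac{v(s)^2}{M_{\nu_*}(s)}\le C_\epsilon\,n^{-1-\epsilon},\tag{13}$$
where $0/0=0$. If $d=m$, then $v=0$ and the claim is trivial. Otherwise put $t=\operatorname{artanh}(d/m)$. This value attains the supremum in Eq. (2), so
$$dt-m\log\cosh t=\tfrac12\log n.\tag{14}$$

Let $g$ be any score, and let $\sigma^2=\max_{p\in\Delta}\mathbb E_pg(S)^2$. For nonzero $z\in\mathbb C^K$, put $\tilde p=(|z_k|/\|z\|_1)_k\in\Delta$. Then
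$$|\mathcal Bg(z)|\le\|z\|_1^m\,\mathbb E_{\tilde p}|g(S)|\le\sigma\|z\|_1^m.$$
By Eq. (8) and Cauchy's estimate, $\|(\mathcal Bg\circ\gamma)^{(r)}\|\le\sigma\,r!\,t^{-r}\cosh^mt$ for every ellipse and every $r\ge0$. Lemma C.1 with $x=(1+\epsilon)^2d$ gives
$$E_D(\mathcal Bg)\le C_\epsilon\,\sigma\cosh^mt\ \inf_{r\ge0}\frac{r!}{(xt)^r}.$$
For $0<\kappa<1$, the average of $(xt)^r/r!$ with weights $(1-\kappa)\kappa^r$ equals $(1-\kappa)e^{\kappa xt}$. The infimum is therefore at most $e^{-\kappa xt}/(1-\kappa)$. Take $\kappa=1/(1+\epsilon)$ and use $\cosh t\ge1$ and Eq. (14). This gives
$$\Big|\sum_sv(s)g(s)\Big|=\Big|\int\mathcal Bg\,d\nu\Big|\le E_D(\mathcal Bg)\le C_\epsilon\,\sigma\,n^{-(1+\epsilon)/2}.$$
Consequently,
$$\sup_g\ \min_{\tilde Q}\ \sum_s\big(2v(s)g(s)-M_{\tilde Q}(s)g(s)^2\big)\le\sup_{\sigma\ge0}\big(2C_\epsilon\sigma n^{-(1+\epsilon)/2}-\sigma^2\big)=C_\epsilon^2n^{-1-\epsilon},$$
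where $\tilde Q$ ranges over all laws on $\Delta$. The sum is concave in $g$ and affine in $M_{\tilde Q}$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) lets us exchange the supremum and the minimum. For fixed $\tilde Q$, the supremum over $g$ equals $\sum_sv(s)^2/M_{\tilde Q}(s)$. This proves Eq. (13).

*Step 3: mixing.* Put $\nu_1^\pm=(1-\epsilon)\nu_0^\pm+\epsilon\nu_*$. Since $M_{\nu_1^+}\ge\epsilon M_{\nu_*}$, Eq. (13) gives $n\chi^2(M_{\nu_1^-}\|M_{\nu_1^+})\to0$. By the diagonal argument, we obtain laws $\nu_1^\pm$ with equal moments up to degree $d$ such that
$$a:=\max_\pm\int|p-q|\,d\nu_1^\pm\to0,\qquad\int\max p\ d(\nu_1^+-\nu_1^-)=-\frac{2(b(q)+o(1))}d,$$
and the divergence is $o(1/n)$.

*Step 4: moving away from the boundary.* Let $\eta=\sqrt a+1/n$ and $T(p)=(1-\eta)p+\eta\mathbf 1/K$. Let $\nu^\pm$ be the images of $\nu_1^\pm$ under $T$. On the data, $T$ amounts to replacing each label by a uniform one with probability $\eta$. This cannot increase the divergence, which proves item 3.

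The moments still agree up to degree $d$, so $\int\psi\,d(\nu^+-\nu^-)=o(1/d)$ by Eq. (9). Since $\max T(p)=(1-\eta)\max p+\eta/K$, item 2 follows.

The first half of item 1 is immediate. For the second, let $q_k>0$. Since $T(p)_k\ge\eta/K$,
$$\int\Big|\frac1{T(p)_k}-\frac1{T(q)_k}\Big|\,d\nu_1^\pm(p)\le\frac{Ka}{\eta\,T(q)_k}\to0,$$
and $T(q)_k\to q_k$. ∎

*Proof of the proposition.* Write $Q=\sum_aw_a\delta_{q_a}$ with all $w_a>0$, and abbreviate $B=B(Q)$ and $V=V(Q)$. It suffices to work along subsequences on which $n$ increases strictly, $1/(d\omega)\to\kappa_1$ and $1/(\omega\sqrt n)\to\kappa_2$. Put $\Gamma=\kappa_1B$ and $\sigma=\kappa_2\sqrt V$. Then $\Psi(Q)/\omega^2\to\Gamma^2+\sigma^2$ and $\Psi_\delta(Q)/\omega\to z_\delta(\Gamma,\sigma)$.

Let $\nu_a^\pm$ be the laws of Lemma C.5 at $q_a$, and let $\dot w_a=w_a(f(q_a)-\theta(Q))$. For fixed $h\in\mathbb R$ and large $n$, define
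$$Q_h^\pm=\sum_a\Big(w_a+\frac{h\dot w_a}{\sqrt n}\Big)\nu_a^\pm.$$
By item 1, these laws eventually belong to $\mathcal Q$. Let $\theta_0=\frac12(\theta(Q_0^+)+\theta(Q_0^-))$. Since $\sum_a\dot w_af(q_a)=V$, items 1 and 2 give
$$\frac{\theta(Q_h^\pm)-\theta_0}\omega\to\kappa_2Vh\pm\Gamma.\tag{15}$$
By item 3 and joint convexity, $\chi^2(M_{Q_h^-}\|M_{Q_h^+})=o(1/n)$. The laws of the whole sample under $Q_h^+$ and $Q_h^-$ are therefore at total variation distance $o(1)$.

Take any estimators $\hat\theta$, and put $U=(\hat\theta-\theta_0)/\omega$. Let $\ell\ge0$ be bounded and uniformly continuous, and define
$$\bar\ell(x)=\tfrac12\big(\ell(x-\Gamma)+\ell(x+\Gamma)\big).$$
Average the risks at $Q_h^+$ and $Q_h^-$. By Eq. (15) and the total variation bound, for each fixed $h$,
$$\sup_{\tilde Q\in\mathcal Q}\mathbb E_{\tilde Q}\,\ell\Big(\frac{\hat\theta-\theta(\tilde Q)}\omega\Big)\ge\mathbb E_{Q_h^+}\,\bar\ell(U-\kappa_2Vh)-o(1).$$

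Under $Q_h^+$, the sample can be generated in two stages. First draw $n$ indices from $w+h\dot w/\sqrt n$. Then draw each count vector from the corresponding $M_{\nu_a^+}$, which does not depend on $h$. Thus $U$ is a randomized statistic of the indices, whose Fisher information at the origin is $\sum_a\dot w_a^2/w_a=V$. By (F4), every even $\ell_0$ that is nondecreasing on $[0,\infty)$ and satisfies $0\le\ell_0\le\bar\ell$ obeys
$$\liminf\ \sup_{\tilde Q\in\mathcal Q}\mathbb E_{\tilde Q}\,\ell\Big(\frac{\hat\theta-\theta(\tilde Q)}\omega\Big)\ge\mathbb E\,\ell_0(\sigma Z).\tag{16}$$
If $V=0$, this holds trivially because $\ell_0$ is smallest at zero.

For squared error, take $\ell(x)=\min\{x^2,2L\}$ and $\ell_0(x)=\min\{x^2+\Gamma^2,L\}$. As $L\to\infty$, the right-hand side of Eq. (16) tends to $\Gamma^2+\sigma^2$. This proves the first claim.

For the radius, we may assume $z_\delta(\Gamma,\sigma)>0$. Let $0\le y<y'<z_\delta(\Gamma,\sigma)$. Choose a continuous $\ell$ with values in $[0,1]$ that equals $0$ for $|x|\le y$ and $1$ for $|x|\ge y'$. If $y'<\Gamma$, we can take $\ell_0=\frac12$, which exceeds $\delta$. If $y'\ge\Gamma$, we take
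$$\ell_0(x)=\tfrac12\big(\mathbf 1[|x-\Gamma|>y']+\mathbf 1[|x+\Gamma|>y']\big)=\tfrac12\big(\mathbf 1[|x|>y'-\Gamma]+\mathbf 1[|x|>y'+\Gamma]\big).$$
Then $\mathbb E\,\ell_0(\sigma Z)=\mathbb P(|\Gamma+\sigma Z|>y')>\delta$. In both cases, Eq. (16) shows that the worst-case probability of an error above $y\omega$ eventually exceeds $\delta$. Letting $y$ increase to $z_\delta(\Gamma,\sigma)$ proves the second claim. ∎

### C.5 Proof of Theorems 3.2 and 3.3

Take $\psi=1$. The class $\mathcal Q_{\bar\beta}$ contains a mixture of a vertex and a two-way tie for which $B>0$ and $V>0$. So the two suprema in Theorem 3.3 have orders $\omega^2$ and $\omega$. It is therefore enough to match them up to $o(\omega^2)$ and $o(\omega)$.

For the upper bound, apply Proposition 3.4. If $Q\in\mathcal Q_{\bar\beta}$, then $\beta(Q')\le\bar\beta+o(1)$. Mixing $Q'$ with a point mass at a vertex, with weight $o(1)$, returns it to $\mathcal Q_{\bar\beta}$. This changes $B$ and $V$ by $o(1)$, uniformly in $Q$, and hence changes $\Psi$ by $o(\omega^2)$ and $\Psi_\delta$ by $o(\omega)$.

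For the lower bound, consider the bounded set of pairs $(B(Q),V(Q))$ with $Q\in\mathcal Q_{\bar\beta}$. The pairs of finitely supported laws with $\beta(Q)<\bar\beta$ are dense in it. To see this, first mix slightly with a vertex. Then use Carathéodory's theorem to keep the integrals of $b$, $f$ and $f^2$ with finitely many atoms. The class $\mathcal Q_{\bar\beta}$ surrounds each such law. Apply Proposition 3.5 to a finite $\epsilon$-net of them, and let $\epsilon\to0$ using the uniform continuity noted in App. C.1. This proves Theorem 3.3.

Now let $K=2$. Then $b(p)=\frac\mu2\mathbf 1[c=\frac12]$. The function $f$ takes values in $[0,\frac12]$ and equals $\frac12$ at $c=\frac12$. Hence every law satisfies
$$B(Q)\le\mu\,\theta(Q),\qquad V(Q)\le\theta(Q)\big(\tfrac12-\theta(Q)\big).\tag{17}$$
Both are equalities for $Q=2\theta\,\delta_{1/2}+(1-2\theta)\,\delta_1$. Since $\theta=\beta$ here, and $\Psi$ and $\Psi_\delta$ are nondecreasing in $B$ and $V$, Theorem 3.2 follows. ∎

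### C.6 Proof of Proposition 3.6

A hard label, written as a vertex of $\Delta$, is a report with mean $p_i$. So the risks with noisy soft labels are at least those with hard labels. Conversely, draw one class from each reported vector. Given $p_i$, the resulting $m$ labels are independent with law $p_i$, whatever the noise. Every hard-label estimator can thus be run with exactly the same error distribution. ∎

### C.7 Proof of Theorem 4.1

Let $f(c)=\frac12\min\{1,(1-c)/c\}$, with $f(0)=\frac12$. Then $\beta=2\pi_+\theta(Q)$ by Eq. (7). The function
$$\psi(c)=f(c)+\max\{c,1-c\}=\begin{cases}\frac32-c,&c\le\frac12,\\ c-\frac12+\frac1{2c},&c\ge\frac12,\end{cases}$$
is $C^1$, since both pieces have value $1$ and slope $-1$ at $c=\frac12$. So Propositions 3.4 and 3.5 apply.

Again $0\le f\le\frac12=f(\frac12)$, so Eq. (17) holds for every law. With $\beta=2\pi_+\theta$, it becomes
$$2\pi_+B\le\mu\beta,\qquad4\pi_+^2V\le\beta(\pi_+-\beta).\tag{18}$$
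For $Q\in\mathcal Q^+_{\bar\beta}$, the law $Q'$ of Proposition 3.4 has $2\pi_+\theta(Q')\le\bar\beta+o(1)$. The estimator $2\pi_+\hat\theta_g$ therefore satisfies both upper bounds, up to $o(\omega^2)$ and $o(\omega)$.

For the lower bounds, note that every $Q$ with $\pi_+\int c^{-1}dQ\le1$ arises from a problem with prior $\pi_+$. Indeed, let the instance be its own posterior $c$, with marginal law
$$\pi_+c^{-1}Q(dc)+\Big(1-\pi_+\int c^{-1}dQ\Big)\delta_0.$$
Now let $0<\beta<\bar\beta$ and $Q=(\beta/\pi_+)\delta_{1/2}+(1-\beta/\pi_+)\delta_1$. This law has Bayes error $\beta$ and attains equality in Eq. (18). It also satisfies $\pi_+\int c^{-1}dQ=\pi_++\beta<1$. Hence $\mathcal Q^+_{\bar\beta}$ surrounds $Q$.

Applying Proposition 3.5 on increasingly fine finite grids of values of $\beta$ gives the lower bounds, up to $o(\omega^2)$ and $o(\omega)$. The two maxima in the theorem have orders $\omega^2$ and $\omega$, which completes the proof. ∎
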